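\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sq}{\mathsf{q}}

\title{\bf Sharp Limits of the Mean Field Approximation in a Class of Linear-Quadratic Stackelberg Games with Partial Information and Controlled Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Si and Shi constructed decentralized strategies for a scalar linear-quadratic Stackelberg game with $N$ followers, partial information and common noise, and showed that decentralized deviations gain $O(N^{-1/2})$. We compare the leader's limiting cost $V$ with its best cost $V_N$ in the centralized game, where the followers play an exact Nash equilibrium. We keep their assumptions and treat the following subclass: the noises are additive except that each follower controls its own idiosyncratic volatility, the control coefficients in the drifts are bounded away from zero, and the leader's terminal weight is positive. If the control coefficient in the volatility is also bounded away from zero, then either $|V-V_N|=O(1/N)$ or $V-V_N$ has exact order $N^{-1/2}$. A condition on ordinary differential equations decides between the two cases, and an explicit example with time-dependent coefficients realizes the second. If volatility control in that example is switched off from a certain time on, then $V-V_N$ stays above a positive constant. In both examples the centralized game has a unique equilibrium for every large $N$.

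\section{Introduction}

Mean field games, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, replace a large population by a limiting one and produce strategies that need only local information. In a Stackelberg game a leader commits first and the population responds. The replacement is justified for the leader if it could not do appreciably better in the finite game against the followers' exact response.

Many results justify the replacement in a weaker sense. Yong \cite{Yong} treated linear-quadratic (LQ) leader-follower games with controlled diffusion, and Moon and Ba\c{s}ar \cite{MB} obtained approximate equilibria for many followers. Li, Nie and Wu \cite{LNW} studied large populations with partial information. Si and Shi \cite{SS} combined these features with a feedback loop: the followers' average drives the leader's state, which enters the followers' costs. They pose the game with centralized controls, and prove an error bound $O(N^{-1/2})$ for decentralized deviations when the followers use the limiting response. Later work gives rates for nonlinear models with controlled diffusion (Bensoussan et al.\ \cite{BHWY}), treats cooperating followers with multiplicative noise (Wang, Zhang and Zhang \cite{WZZ}), and finds exact equilibria among decentralized controls (Cong, Shi and Wang \cite{CSW}). In these three papers the leader's open-loop control is adapted to its own noise.

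Djete \cite{Djete} proves convergence of a principal's problem with many agents, for compact action sets and uncontrolled diffusion, and names the latter restriction as a limitation. Bergault, Cardaliaguet and Rainer \cite{BCR} prove near-optimality for an informed leader under monotonicity. Failures of the approximation are known for other reasons: a leader who reacts to observed actions \cite{LP,SBB}, discontinuous rank-based rewards \cite{NZ}, and sensitivity to approximate responses \cite{GHZ}. For LQ Nash games, Huang and Zhou \cite{HZ} show that the limiting system can be solvable when the finite games are not asymptotically solvable.

We determine how far the bound of \cite{SS} extends to the centralized leader, for the subclass of their model described in Section 2. Let $V$ be the leader's limiting cost, $V_N$ its centralized value, and $D_1$ the coefficient of a follower's control in its own volatility. The contributions are the following.
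\begin{itemize}
\item If $D_1\ne0$ a.e., then $-C/N\le V-V_N\le C/\sqrt N$, with no assumption on the leader's Riccati equation. If $D_1$ is bounded away from zero, the gap is either $O(1/N)$ or of exact order $N^{-1/2}$, and we give a necessary and sufficient condition for the second case.
\item The second case occurs, so the exponent $1/2$ cannot be improved. In that case the mean square distance between the optimal state average and the mean field grows like $\sqrt N$. Under the decentralized strategies it is $O(1/N)$.
\item If $D_1$ may vanish on an interval, there is no rate at all. We give data satisfying every hypothesis of \cite[Theorem 4.1]{SS} for which the centralized equilibrium is unique for large $N$ and $\liminf_N(V-V_N)>0$.
\item These examples need the influence of the population on the leader to change sign in time, and the leader's running state weight to vanish on a set of positive measure. Otherwise, and in particular for constant coefficients, the gap is $O(1/N)$.
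\end{itemize}

The leader in our examples observes only exogenous noises. At certain times, which we call silent, a common shift in the followers' expectations is self-fulfilling and does not show in the leader's cost. Such shifts resemble sunspots \cite{CS} and the extra randomness in weak mean field equilibria \cite{Lacker}. The leader ties a large shift to the followers' idiosyncratic noises. Each follower then hedges through its volatility control. The same control enters the drift, so the hedges move the population mean in the leader's favour. We are not aware of an earlier description of this effect. It does not contradict \cite[Theorem 4.1]{SS}, and we make no claim about the best rate for decentralized deviations.

Section 2 states the problem. Section 3 recalls the limiting solution and introduces silent times. Section 4 proves the bounds, Section 5 constructs the examples, and Section 6 concludes.

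\section{Problem formulation}

Let $W,W_0,W_1,\dots,W_N$ be independent Brownian motions on $[0,T]$. Let $\mathcal G^f$ and $\mathcal G^l$ be the augmented filtrations of $(W_1,\dots,W_N)$ and of $(W_0,\dots,W_N)$. For a scalar or vector process $v$, the symbols $\|v\|_1$, $\|v\|$ and $\|v\|_\infty$ denote the $L^1$, $L^2$ and $L^\infty$ norms of $t\mapsto(\E|v(t)|^2)^{1/2}$. The inner product of $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$. For a family $f=(f_1,\dots,f_N)$ we put
\[
\eta:=N^{-1/2},\qquad \bar f:=\frac1N\sum_{i=1}^N f_i,\qquad \|f\|_N:=\eta\|f\|=\Big(\frac1N\sum_{i=1}^N\|f_i\|^2\Big)^{1/2}.
\]
We write $g\gg0$ if $g$ has a positive essential lower bound. Positive constants $c,C$ depend on the data but not on $N$. We use the standard existence results and $L^2$ estimates for linear forward and backward stochastic differential equations (SDEs and BSDEs) \cite{YZ}. Their constants do not depend on the number of Brownian motions.

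With $m:=x^{(N)}=\frac1N\sum_{i=1}^Nx_i$, the scalar states are
\begin{equation}\label{state}
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+E_0m+b_0)\,dt+\sigma_0\,dW_0+\widetilde\sigma_0\,dW, & x_0(0)&=\xi_0,\\
dx_i&=(A_1x_i+B_1u_i+E_1m+b_1)\,dt+(D_1u_i+\sigma_1)\,dW_i+\widetilde\sigma_1\,dW, & x_i(0)&=\xi.
\end{aligned}
\end{equation}
With $\lambda\in[0,1]$ and $r_i:=x_i-\lambda x_0-(1-\lambda)m$, the costs are
\begin{equation}\label{cost}
\begin{aligned}
\cJ_0&=\frac12\E\Big[\int_0^T\big(R_0u_0^2+Q_0(x_0-m)^2\big)dt+G_0x_0(T)^2\Big],\\
\cJ_i&=\frac12\E\Big[\int_0^T\big(R_1u_i^2+Q_1r_i^2\big)dt+G_1x_i(T)^2\Big].
\end{aligned}
\end{equation}
This is the model of \cite{SS} with the remaining diffusion coefficients set to zero. The terminal costs are normalized as in the adjoint equations there.

\begin{assumption}\label{A1}
The coefficients are deterministic, measurable and bounded. Moreover $Q_0,Q_1,G_1\ge0$, $R_0,R_1\gg0$, $B_0^2,B_1^2\gg0$ and $G_0>0$.
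\end{assumption}

Only the conditions $B_0^2,B_1^2\gg0$ and $G_0>0$ are additional to \cite[Assumptions 2.1, 2.2]{SS}.

A \emph{profile} $\bu=(u_0,u_1,\dots,u_N)$ consists of square integrable controls, with $u_0$ adapted to $\mathcal G^l$ and $u=(u_1,\dots,u_N)$ adapted to $\mathcal G^f$. Its norm is $\|\bu\|:=\|u_0\|+\|u\|_N$. The control of player $i\ge0$ is \emph{decentralized} if it is adapted to $W_i$. We call $\bu$ a \emph{Nash profile} if each $u_i$, $i\ge1$, minimizes $\cJ_i$ when all other controls are fixed.

\begin{prob}\label{P}
Minimize $\cJ_0$ over all Nash profiles. The infimum is denoted by $V_N$.
\end{prob}

When every $u_0$ has exactly one Nash response, as in our examples, a minimizer is precisely a Stackelberg-Nash equilibrium in the sense of \cite[Problem 2.1]{SS}.

\section{The limiting equilibrium and its silent times}

\subsection{Removing the noises hidden from the followers}

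\begin{lemma}\label{reduce}
Replace $\sigma_0,\widetilde\sigma_0,\widetilde\sigma_1$ by zero and $u_0$ by $\hat u_0(t)=\E[u_0(t)\mid\mathcal G_t^f]$. This leaves the followers' Nash equilibria unchanged and lowers $\cJ_0$ by an amount $\widetilde J$ depending only on $\widetilde u_0=u_0-\hat u_0$. The minimum of $\widetilde J$ is independent of $N$ and is attained at a centered decentralized control.
\end{lemma}

\begin{proof}
The states of the modified system are the conditional expectations of the original states given $\mathcal G^f_t$. All followers have the same remainder $\widetilde m$. The remainders start at zero and solve
\[
d\widetilde m=(A_1+E_1)\widetilde m\,dt+\widetilde\sigma_1dW,\qquad
d\widetilde x_0=(A_0\widetilde x_0+B_0\widetilde u_0+E_0\widetilde m)\,dt+\sigma_0dW_0+\widetilde\sigma_0dW .
\]
By orthogonality, each cost is the sum of the modified cost and the same quadratic expression in the remainders. The followers cannot affect the latter. By Jensen's inequality, $\widetilde J$ does not increase when $\widetilde u_0$ is conditioned on $(W,W_0)$. This yields a centered control adapted to $W_0$, and the minimization over such controls does not involve $N$.
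\end{proof}

The limiting problem of \cite{SS} splits in the same way, with the same $\widetilde J$ and $\widetilde m$. In all proofs we may therefore take $\sigma_0=\widetilde\sigma_0=\widetilde\sigma_1=0$, with every control adapted to $\mathcal G^f$. This changes neither $V-V_N$ nor the difference between the state average and the mean field. Decentralized controls of the leader become deterministic.

\subsection{The decentralized strategies}

Let $P\ge0$ solve the standard Riccati equation \cite[Chapter 6]{YZ}
\[
\dot P+2A_1P-\frac{B_1^2P^2}{R_1+D_1^2P}+Q_1=0,\qquad P(T)=G_1.
\]
Put
\begin{gather*}
\cR=R_1+D_1^2P,\qquad \beta=B_1/\cR,\qquad k=B_1\beta\gg0,\qquad a=A_1-kP,\\
\varrho=PE_1-(1-\lambda)Q_1,\qquad \hat b=b_1-\beta PD_1\sigma_1,\\
M=\begin{pmatrix}A_0&E_0&0\\0&a+E_1&-k\\ \lambda Q_1&-\varrho&-a\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}b_0\\ \hat b\\-P\hat b\end{pmatrix}.
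\end{gather*}
Let $\Psi(t,s)$ be the transition matrix of $M$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

\begin{assumption}\label{A2}
$\varrho\ge0$ and $\Psi_{33}(T,0)\ne0$.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are in force from now on. Since $\varrho\ge0$, there is a solution of
\begin{equation}\label{P2}
\dot P_2+(2a+E_1)P_2-kP_2^2+\varrho=0,\qquad P_2(T)=0 .
\end{equation}
In the variables $X=(x_0,z,\phi)^\top$, with $\phi=P_2z+\varphi$, the consistency system of \cite[Section 3.2]{SS} for $(x_0,z,\varphi)$ reads
\begin{equation}\label{limit}
\dot X=MX+e_1B_0u_0+\mathbf b,\qquad x_0(0)=\xi_0,\quad z(0)=\xi,\quad \phi(T)=0 .
\end{equation}
Thus Assumption \ref{A2} is exactly \cite[Assumptions 3.1, 3.2]{SS}, and \eqref{limit} is uniquely solvable. The limiting leader minimizes the first cost in \eqref{cost}, with $z$ in place of $m$, subject to \eqref{limit}. This problem is uniformly convex. Denote its value by $V$, its minimizer by $u_0^*$, and its trajectory by $X^*=(x_0^*,z^*,\phi^*)^\top$. The followers use
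\[
u_i^*=-\cR^{-1}\big(B_1(P\hat x_i+\phi^*)+D_1P\sigma_1\big),
\]
where $\hat x_i$ solves the follower's state equation with $u_i^*$ and with $z^*$ in place of $m$. Then $\E\hat x_i=z^*$. The resulting profile $\bu^*$ is that of \cite{SS}.

Since $\Psi_{33}(T,0)\neq0$, there is a unique solution of the adjoint system
\begin{equation}\label{adjoint}
\dot Y=-M^\top Y-Q_0(x_0^*-z^*)(e_1-e_2),\qquad Y_1(T)=G_0x_0^*(T),\quad Y_2(T)=0,\quad Y_3(0)=0.
\end{equation}
Optimality gives $R_0u_0^*+B_0Y_1=0$.

\subsection{Silent times}

Define $w(s)=(\Psi_{13},\Psi_{33})(T,s)$ and $\widetilde w(s)=(\Psi_{12},\Psi_{32})(T,s)$ in $\mathbb R^2$. Put $\Delta=\det(w,\widetilde w)$ and
\begin{equation}\label{omega}
\omega(s)=\Big(|w(s)|^2+\int_s^TQ_0(t)\,(\Psi_{13}-\Psi_{23})^2(t,s)\,dt\Big)^{1/2}.
\end{equation}
Next let
\begin{equation}\label{mu}
d\zeta_i=(A_1\zeta_i+B_1\mu_i)\,dt+D_1\mu_i\,dW_i,\qquad \zeta_i(0)=0,\qquad \mu_i=\beta(Y_2-P\zeta_i),
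\end{equation}
and put $\Upsilon=(\E(Y_2-P\zeta_i)^2)^{1/2}$. The mean of $\zeta_i$ solves the same initial value problem as $Y_3$. Hence, with $\mathsf v=\operatorname{Var}\zeta_i$,
\begin{equation}\label{Ups}
\Upsilon^2=(Y_2-PY_3)^2+P^2\mathsf v,\qquad \dot{\mathsf v}=2a\mathsf v+D_1^2\beta^2\Upsilon^2,\qquad \mathsf v(0)=0 .
\end{equation}
So $\omega$ and $\Upsilon$ are both computed from ordinary differential equations.

\begin{definition}
A time $\tau$ is \emph{silent} if $\omega(\tau)=0$. A silent time is \emph{active} if $\Upsilon(\tau)>0$.
\end{definition}

At a silent time, a jump in $\phi$ preserves the condition $\phi(T)=0$ and changes none of the quantities in the leader's cost. Silent times lie in $(0,T)$, since $\Psi_{33}(T,s)\ne0$ for $s=0$ and $s=T$.

\begin{lemma}\label{silent}
\begin{itemize}
\item[(a)] The function $\omega$ is Lipschitz, and $\int_0^T(\omega^2+r^2)^{-1}dt\le C/r$ for $0<r\le1$. If no silent time is active, then $\Upsilon\le C\omega$.
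\item[(b)] If $D_1\neq0$ a.e., then $\omega+\nu\ge c$ on $[0,T]$, where
\[
\nu(s)=\Big(\int_s^T(\Delta D_1\beta)^2(t)\,\big(P(t)\Psi_{23}(t,s)+\Psi_{33}(t,s)\big)^2dt\Big)^{1/2}.
\]
\item[(c)] There is no silent time if $Q_0>0$ a.e., or $E_0\ge0$ a.e., or $E_0\le0$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $(\Psi_{13}-\Psi_{23})(t,s)\mathbf 1_{\{s\le t\}}$ is Lipschitz in $s$, uniformly in $t$, because it vanishes at $s=t$. Hence $\omega$ is Lipschitz. We have $\dot w=k\widetilde w+aw$. If $w(\tau)=0$, then $\widetilde w(\tau)\ne0$, since two rows of $\Psi(T,\tau)$ are linearly independent. So $\widetilde w(\tau)\cdot\dot w\ge c$ near $\tau$, and $\omega(t)\ge|w(t)|\ge c|t-\tau|$ there. It follows that silent times are finite in number and that the integral bound holds. By \eqref{Ups} and $P\mathsf v\le C\Upsilon$, we have $|\frac{d}{dt}\Upsilon^2|\le C\Upsilon$. Thus $\Upsilon$ is Lipschitz, which gives the last claim.

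(b) Call a linear system cooperative if its off-diagonal coefficients are nonnegative. From nonnegative initial data, its components stay nonnegative and the positive ones stay positive.

By continuity it suffices to prove $\nu(\tau)>0$ for silent $\tau$. Write $(x,z,\phi)^\top=\Psi(\cdot,\tau)e_3$ and $p=Pz+\phi$. Then
\begin{equation}\label{xzp}
\dot x=A_0x+E_0z,\qquad \dot z=(A_1+E_1)z-kp,\qquad \dot p=-A_1p-\lambda Q_1(z-x).
\end{equation}
Let $[\tau,t_1]$ be the maximal interval starting at $\tau$ on which $x=0$, possibly a single point. On it $(-z,p)$ solves a cooperative system from $(0,1)$, so $z(t_1)\le0<p(t_1)$. Since $p(T)=G_1z(T)$, we have $t_1<T$. Hence $xp\ne0$ on some open subinterval of $(t_1,T)$.

The vector $\Psi(T,\tau)e_3$ is a nonzero multiple of $e_2$. So $x(t)$ is a nonzero constant times $\Psi_{12}(t,T)$, which equals $\Delta(t)/\det\Psi(T,t)$ by Cramer's rule. Therefore $\Delta p\ne0$ on an interval, and $\nu(\tau)>0$.

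(c) Suppose that $\tau$ is silent and keep this notation. If $Q_0>0$ a.e., then $x=z$ on $[\tau,T]$. The first equation of \eqref{xzp} gives $x\equiv0$, contrary to $t_1<T$.

For the other cases put $\varphi=\phi-P_2z$. The only off-diagonal terms in the system for $(x,z,\varphi)$ are $E_0z$ in $\dot x$, $-k\varphi$ in $\dot z$, and $\lambda Q_1x$ in $\dot\varphi$. If $E_0\le0$, the system for $(x,-z,\varphi)$ is cooperative, so $\phi(T)=\varphi(T)>0$, a contradiction. If $E_0\ge0$, let $y$ solve the adjoint system with $y(\tau)=e_2$. The system for $(-y_1,y_2,y_3)$ is cooperative, so $y_2(T)>0$. The product $y\cdot(x,z,\varphi)$ is constant and vanishes at $\tau$. At $T$ it equals $y_2(T)z(T)\ne0$, again a contradiction.
\end{proof}

\section{Analysis of the centralized value}

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold for the game \eqref{state}--\eqref{cost}. The following statements hold for all sufficiently large $N$.
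\begin{itemize}
\item[(i)] Nash profiles exist, $V_N\le V+C/N$, and $V\le\cJ_0(\bu^*)\le V+C/N$.
\item[(ii)] Suppose that $D_1\ne0$ a.e., or that there is no silent time. Then $V-V_N\le C/\sqrt N$. If in addition no silent time is active, then $|V-V_N|\le C/N$.
\item[(iii)] Suppose that $\tau$ is an active silent time and $D_1^2\gg0$ on a left neighbourhood of $\tau$. Then
\[
V-V_N\ge\frac{c}{1+\sqrt N\,\|D_1\|_{L^2(\tau,T)}} .
\]
\end{itemize}
\end{thm}

\begin{cor}\label{dich}
Under the same assumptions, let $D_1^2\gg0$ and let $N$ be large. If no silent time is active, then $|V-V_N|\le C/N$. Otherwise $c/\sqrt N\le V-V_N\le C/\sqrt N$, and every Nash profile with $\cJ_0\le V_N+1/N$ satisfies
\[
c\sqrt N\le\E\int_0^T|x^{(N)}-z^*|^2dt\le C\sqrt N .
\]
\end{cor}

The proofs rest on five lemmas. For an arbitrary profile $\bu$, let $(\phi,\theta)$, with $\theta=(\theta_1,\dots,\theta_N)$, solve the BSDE
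\begin{equation}\label{bsde}
d\phi=(\lambda Q_1x_0-\varrho m-a\phi-P\hat b)\,dt+\sum_j\theta_j\,dW_j,\qquad\phi(T)=0.
\end{equation}
Put
\begin{equation}\label{f}
s_i=D_1u_i+\sigma_1,\qquad f_i=\cR u_i+B_1(Px_i+\phi)+D_1P\sigma_1 .
\end{equation}
Then $X=(x_0,m,\phi)^\top$ satisfies
\begin{equation}\label{agg}
dX=(MX+e_1B_0u_0+e_2\beta\bar f+\mathbf b)\,dt+\sum_j\Big(e_2\frac{s_j}N+e_3\theta_j\Big)dW_j .
\end{equation}
All these processes are affine in $\bu$. A superscript $\circ$ denotes the linear part, obtained by setting $\xi_0,\xi,b_0,b_1,\sigma_1$ to zero. The standard estimates give $\|\theta\|\le C(1+\|\bu\|)$ and $\|\theta^\circ\|\le C\|\bu\|$.

For an adapted process $v$, define $\cT_iv=v+\beta P\zeta^v$, where
\[
d\zeta^v=(A_1\zeta^v+B_1v)\,dt+D_1v\,dW_i,\qquad\zeta^v(0)=0 .
\]
The equation $\cT_iv=g$ is solved by inserting $v=g-\beta P\zeta^v$ into this SDE, which gives $\|\zeta^v\|_\infty\le C\|g\|$. So $\cT_i^{-1}$ is bounded for both $\|\cdot\|$ and $\|\cdot\|_\infty$. By duality,
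\begin{equation}\label{Tinv}
\|(\cT_i^*)^{-1}g\|\le C\|g\|,\qquad \|(\cT_i^*)^{-1}g\|_1\le C\|g\|_1 .
\end{equation}
By \eqref{mu}, we also have $\cT_i\mu_i=\beta Y_2$.

\begin{lemma}\label{grad}
The gradient of $\cJ_i$ with respect to $u_i$ is
\begin{equation}\label{E}
\cE_i(\bu)=\cT_i^*f_i+D_1\theta_i+K_i/N,
\end{equation}
where $K$ is affine in $\bu$, $\|K\|_N\le C(1+\|\bu\|)$ and $\|K^\circ\|_N\le C\|\bu\|$. The profile is Nash if and only if $\cE(\bu)=0$.
\end{lemma}

\begin{proof}
Adding $v$ to $u_i$ changes $m$ and $x_0$ by at most $C\|v\|/N$ in $\|\cdot\|_\infty$. It changes $x_i$ by $\zeta^v$ plus a term of the same size. Hence the directional derivative of $\cJ_i$ is
\begin{equation}\label{dir}
\langle R_1u_i,v\rangle+\langle Q_1r_i,\zeta^v\rangle+G_1\E[x_i(T)\zeta^v(T)]+\langle K_i,v\rangle/N,
\end{equation}
where $K_i$ is linear in the states and $\|K_i\|\le C(\|x_i\|_\infty+\|m\|_\infty+\|x_0\|_\infty)$. This gives the bounds on $K$. The Riccati equation, \eqref{bsde} and \eqref{f} yield
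\[
d(Px_i+\phi)=\big(-A_1(Px_i+\phi)-Q_1r_i+\beta Pf_i\big)dt+Ps_i\,dW_i+\sum_j\theta_j\,dW_j .
\]
It\^o's formula for $(Px_i+\phi)\zeta^v$ turns the first three terms of \eqref{dir} into $\langle f_i,\cT_iv\rangle+\langle D_1\theta_i,v\rangle$. The last claim follows because $\cJ_i$ is convex in $u_i$.
\end{proof}

Let $\delta u_0=u_0-u_0^*$ and $\delta X=X-X^*=(\delta x_0,\delta m,\delta\phi)^\top$. Define $L(\bu)$ and $\sq(\bu)\ge0$ by
\[
L(\bu)=\langle\beta Y_2,\bar f\rangle,\qquad
\sq(\bu)^2=\E\Big[\int_0^T\big(R_0\,\delta u_0^2+Q_0(\delta x_0-\delta m)^2\big)dt+G_0\,\delta x_0(T)^2\Big].
\]
The seminorm $\sq^\circ$ is the same expression with $(u_0,X^\circ)$ in place of $(\delta u_0,\delta X)$.

\begin{lemma}\label{ident}
Every profile satisfies $\cJ_0=V+L+\frac12\sq^2$. Every Nash profile satisfies
\begin{equation}\label{L}
L=-\frac1N\sum_i\langle\mu_i,D_1\theta_i+K_i/N\rangle,\qquad |L|\le C\eta\|\Upsilon\theta\|_1+C\eta^2(1+\|\bu\|).
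\end{equation}
The identity in \eqref{L} holds for the linear parts whenever $\cE^\circ(\bu)=0$.
\end{lemma}

\begin{proof}
Expand $\cJ_0$ around $(u_0^*,X^*)$. By It\^o's formula for $Y\cdot\delta X$ and \eqref{limit}, \eqref{adjoint}, \eqref{agg}, the linear term is $\langle R_0u_0^*+B_0Y_1,\delta u_0\rangle+L=L$. Next, $L=\frac1N\sum_i\langle\mu_i,\cT_i^*f_i\rangle$, so \eqref{E} gives the identity in \eqref{L}. The inequality follows from $\E\mu_i^2=\beta^2\Upsilon^2$ and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma lets the leader turn an approximate Nash profile into an exact one. It does not require the followers' game to be well posed for a fixed $u_0$.

\begin{lemma}\label{correct}
Let $N$ be large. For every adapted square integrable $g=(g_1,\dots,g_N)$ there is a profile $\bv$ with $\cE^\circ(\bv)=g$ and $\|\bv\|\le C\|g\|_N$.
\end{lemma}

\begin{proof}
Given a family $f$, let $\varphi$ solve the BSDE with drift $(kP_2-a)\varphi-\beta P_2\bar f$ and terminal value zero. In the homogeneous state equations use
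\[
v_0=-E_0m/B_0,\qquad v_i=\cR^{-1}\big(f_i-B_1(Px_i+P_2m+\varphi)\big).
\]
This defines a linear map $f\mapsto\bv=\mathcal Sf$, with $x_0\equiv0$. Gronwall's inequality for $\frac1N\sum_i\E x_i^2$ gives $\|\mathcal Sf\|\le C\|f\|_N$. By \eqref{P2}, the process $P_2m+\varphi$ has drift $-\varrho m-a(P_2m+\varphi)$ and vanishes at $T$. It therefore equals $\phi^\circ(\bv)$, so $f^\circ(\bv)=f$.

By \eqref{E} and $\|\theta^\circ\|_N=\eta\|\theta^\circ\|$, the operator $\cE^\circ\mathcal S$ differs from $\operatorname{diag}(\cT_i^*)$ by at most $C\eta$ in norm. By \eqref{Tinv}, it has a uniformly bounded inverse for large $N$.
\end{proof}

\begin{lemma}\label{apriori}
Suppose that $D_1\ne0$ a.e., or that there is no silent time. For large $N$, every Nash profile satisfies, with $U=1+\|\bu\|$,
\[
\|\omega\theta\|+\eta U\le C(\sq+\eta),\qquad \|\theta\|_1\le C\eta^{-1/2}(\sq+\eta).
\]
\end{lemma}

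\begin{proof}
Put $Z=\sq+\eta+\|\bar f\|_1$. From $\cE(\bu)=0$ and \eqref{Tinv},
\begin{equation}\label{fbound}
\|f\|_N\le C\eta U,\qquad \|\bar f\|_1\le C\big(\eta\|\theta\|_1+\eta^2U\big).
\end{equation}

\emph{Step 1: decomposition.} By \eqref{agg}, $\delta X=\Xi+S+\Theta$, where
\begin{equation}\label{decomp}
\begin{gathered}
\Xi(t)=\Psi(t,0)e_3\,\delta\phi(0)+\int_0^t\Psi(t,\cdot)\big(e_1B_0\delta u_0+e_2\beta\bar f\big)ds,\\
S(t)=\frac1N\sum_j\int_0^t\Psi(t,\cdot)e_2s_j\,dW_j,\qquad
\Theta(t)=\sum_j\int_0^t\Psi(t,\cdot)e_3\theta_j\,dW_j .
\end{gathered}
\end{equation}
The number $\delta\phi(0)$ is deterministic. Since $\E\delta\phi(T)=0$ and $\Psi_{33}(T,0)\ne0$, it is bounded by $CZ$. Thus
\[
\|\Xi\|_\infty\le CZ,\qquad \|S\|_\infty\le C\eta U,\qquad \|\Theta\|_\infty\le C\|\theta\| .
\]
Solving \eqref{f} for $u_i$ and inserting it into \eqref{state} gives $\|u\|_N\le C(1+\|f\|_N+\|\delta X\|)$. Also $\|u_0\|\le C(1+\sq)$. Absorbing the term $C\eta U$, we obtain
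\begin{equation}\label{U}
U\le C(1+Z+\|\theta\|).
\end{equation}
By It\^o's isometry,
\begin{equation}\label{iso}
\|\omega\theta\|^2=\E\Big[\Theta_1(T)^2+\Theta_3(T)^2+\int_0^TQ_0(\Theta_1-\Theta_2)^2dt\Big].
\end{equation}
With $\delta X$ in place of $\Theta$, the right side is at most $C\sq^2$, because $G_0>0$. Hence
\begin{equation}\label{omth}
\|\omega\theta\|\le C(Z+\eta U).
\end{equation}

\emph{Step 2: the noise in the state average.} The first and third components of $(S+\Theta)(T)$ have $L^2$ norm at most $CZ$. Thus
\[
\sum_j\|w\theta_j+\widetilde ws_j/N\|^2\le CZ^2.
\]
Taking the determinant with the bounded vector $w$ eliminates $\theta_j$ and gives $\eta\|\Delta s\|_N\le CZ$. Consequently $\|\Delta\bar s\|\le CZ/\eta$. By \eqref{f},
\[
\bar s=-D_1\beta(Pm+\phi)+D_1\cR^{-1}\bar f+R_1\cR^{-1}\sigma_1 .
\]
Using \eqref{fbound}, Step 1 and $Z\ge\eta$, we get
\begin{equation}\label{nuth}
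\|\nu\theta\|=\|\Delta D_1\beta(P\Theta_2+\Theta_3)\|\le C(Z/\eta+\eta U).
\end{equation}

\emph{Step 3: closing the estimates.} We have $\omega+\nu\ge c$, either by Lemma \ref{silent}(b) or because $\omega$ has no zero. So \eqref{omth} and \eqref{nuth} give $\|\theta\|\le C(Z/\eta+\eta U)$. For large $N$, \eqref{U} then gives $\eta U\le CZ$. Hence $\|\omega\theta\|+\eta\|\theta\|\le CZ$. By the Cauchy--Schwarz inequality and Lemma \ref{silent}(a),
\begin{equation}\label{interp}
\|\theta\|_1^2\le\frac Cr\big(\|\omega\theta\|^2+r^2\|\theta\|^2\big),\qquad 0<r\le1 .
\end{equation}
Taking $r=\eta$ gives $\|\theta\|_1\le C\eta^{-1/2}Z$. Now \eqref{fbound} yields $\|\bar f\|_1\le C\eta^{1/2}Z$. Therefore $Z\le2(\sq+\eta)$ for large $N$, which proves both claims.
\end{proof}

We now construct the leader's profitable deviation.

\begin{lemma}\label{sun}
Under the hypotheses of Theorem \ref{main}(iii), there is a constant $\kappa\ge1$ with the following property. For large $N$ and $h=\max\{\kappa/N,\ \eta\|D_1\|_{L^2(\tau,T)}\}$, some profile $\bv'$ satisfies
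\[
\cE^\circ(\bv')=0,\qquad L^\circ(\bv')\le-ch,\qquad \sq^\circ(\bv')^2\le CNh^3 .
\]
\end{lemma}

\begin{proof}
The constants below do not depend on $\kappa$, which is fixed at the end. Put $I=[\tau-h,\tau]$, $\Lambda=(Nh^3)^{1/2}$ and
\[
\vartheta_i=D_1\mu_i\mathbf 1_I,\qquad g_i=-(\cT_i^*)^{-1}(D_1\vartheta_i).
\]
By \eqref{Tinv}, $\|g_i\|^2\le Ch$ and $\|g_i\|_1\le Ch$. Solve the homogeneous state equations forward in time, together with
\begin{gather*}
d\psi=(\lambda Q_1x_0-\varrho m-a\psi)\,dt+\sum_j\vartheta_j\,dW_j,\qquad\psi(0)=0,\\
v_0=0,\qquad v_i=\cR^{-1}\big(g_i-B_1(Px_i+\psi)\big).
\end{gather*}
Gronwall's inequality gives
\[
\E\Big[x_0^2+\psi^2+\frac1N\sum_ix_i^2\Big](t)\le Ch\big(1+N\mathbf 1_{\{t>\tau-h\}}\big).
\]
By the choice of $h$, we have $Nh\ge1$ and $\int_{\tau-h}^TD_1^2dt\le CNh^2$. Hence
\[
\|\bv\|^2\le CNh,\qquad \eta^2\|D_1v\|_N^2\le C(h/N+Nh^3)\le C\Lambda^2 .
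\]

The process $(x_0,m,\psi)^\top$ has the decomposition \eqref{decomp}, with $(0,0,\bar g,D_1v_j,\vartheta_j)$ in place of $(\delta\phi(0),\delta u_0,\bar f,s_j,\theta_j)$. Here $\|\Xi\|_\infty\le Ch\le C\Lambda$ and $\|S\|_\infty\le C\Lambda$. Since $\tau$ is silent, $\omega\le Ch$ on $I$, so $\|\omega\vartheta\|\le C\Lambda$. By \eqref{iso},
\[
\sq^\circ(\bv)^2+\E\psi(T)^2\le C\Lambda^2 .
\]
The difference $\psi-\phi^\circ(\bv)$ solves a BSDE with drift $-a(\psi-\phi^\circ)$ and terminal value $\psi(T)$. Thus
\[
\|\psi-\phi^\circ(\bv)\|+\|\vartheta-\theta^\circ(\bv)\|\le C\Lambda.
\]
As $f_i^\circ(\bv)=g_i+B_1(\phi^\circ-\psi)$, we have
\[
\cE_i^\circ(\bv)=\cT_i^*\big(B_1(\phi^\circ-\psi)\big)+D_1(\theta_i^\circ-\vartheta_i)+K_i^\circ/N.
\]
So $\|\cE^\circ(\bv)\|_N\le C(\Lambda+\sqrt{h/N})\le C\Lambda$. Lemma \ref{correct} now provides $\bv'$ with $\cE^\circ(\bv')=0$ and $\|\bv'-\bv\|\le C\Lambda$. It satisfies
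\[
\sq^\circ(\bv')+\|\theta^\circ(\bv')-\vartheta\|\le C\Lambda,\qquad\|\bv'\|\le C\sqrt{Nh}.
\]
By the identity in \eqref{L}, and since $\tau$ is active,
\[
L^\circ(\bv')\le-\int_ID_1^2\beta^2\Upsilon^2dt+C\eta\Lambda+C\sqrt{h/N}\le-2ch+Ch^{3/2}+Ch/\sqrt\kappa .
\]
Fix $\kappa$ large and then take $N$ large, noting that $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The controls $u_i^*$ are independent and identically distributed. Under $\bu^*$,
\[
d\,\delta m=\big((A_1+E_1)\delta m+B_1(\bar u^*-\E u_1^*)\big)dt+\frac1N\sum_js_j\,dW_j .
\]
Hence $\delta m$, $\delta x_0$, $x_i-\hat x_i$ and $\delta\phi$ are centered and have norm $O(\eta)$, and $\|\theta\|\le C\eta$. So $f_i=B_1(P(x_i-\hat x_i)+\delta\phi)$ is also centered with norm $O(\eta)$. Thus $L(\bu^*)=0$ and $\sq(\bu^*)\le C\eta$, and Lemma \ref{ident} gives the bounds on $\cJ_0(\bu^*)$.

Moreover $\|\cE(\bu^*)\|_N\le C\eta$. By Lemma \ref{correct} there is a Nash profile $\bu^\flat$ with $\|\bu^\flat-\bu^*\|\le C\eta$. It has $\sq+\|\theta\|\le C\eta$, so $|L|\le C\eta^2$ by \eqref{L}. Therefore $V_N\le\cJ_0(\bu^\flat)\le V+C\eta^2$.

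(ii) By Lemmas \ref{ident} and \ref{apriori}, every Nash profile satisfies
\begin{equation}\label{low}
\cJ_0-V\ge\tfrac12\sq^2-C\eta^{1/2}(\sq+\eta)\ge-C\eta .
\end{equation}
If no silent time is active, Lemma \ref{silent}(a) gives $\|\Upsilon\theta\|_1\le C\|\omega\theta\|$. Then
\[
\cJ_0-V\ge\tfrac12\sq^2-C\eta(\sq+\eta)\ge-C\eta^2.
\]
Together with (i), this proves (ii).

(iii) Take $\bv'$ from Lemma \ref{sun}. For every $r>0$ the profile $\bu^\flat+r\bv'$ is Nash, and Lemma \ref{ident} gives
\[
V_N-V\le C/N-crh+Cr^2Nh^3 .
\]
Minimizing over $r$ yields $V-V_N\ge c/(Nh)-C/N$. The claim follows because $h\to0$ and $Nh\le\kappa+\sqrt N\|D_1\|_{L^2(\tau,T)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dich}]
Only the last estimate remains. Such a profile has $\cJ_0-V\le-c\eta$. Hence $L\le-c\eta$ and, by \eqref{low}, $\sq\le C\eta^{1/2}$. Lemma \ref{apriori} gives $U\le C\eta^{-1/2}$, which proves the upper bound. It also gives $\|\omega\theta\|^2\le C\eta$.

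By \eqref{L}, $\|\theta\|_1\ge c$. Apply \eqref{interp} with $r$ a large fixed multiple of $\eta$ to get $\|\theta\|^2\ge c/\eta$. The estimate for the BSDE of $\delta\phi$ gives $\|\theta\|\le C(\|\delta x_0\|+\|\delta m\|)\le C(\sq+\|\delta m\|)$. Hence $\|\delta m\|^2\ge c/\eta$.
\end{proof}

\section{Examples}

Take $T=4$ and
\begin{gather*}
A_0=A_1=E_1=Q_0=G_1=b_0=0,\qquad \xi=1,\qquad\xi_0=17,\\
B_0=B_1=R_0=G_0=\lambda=\sigma_0=\sigma_1=\widetilde\sigma_0=\widetilde\sigma_1=1 .
\end{gather*}
Define $E_0$, $Q_1$ and a function $P$ by
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|ccc}
 &0\le t<2&2\le t<3&3\le t\le4\\ \hline
E_0&18t-26&0&-4/3\\
Q_1&0&\dfrac{2}{1+(3-t)^2}&0\\
P&\dfrac1{3-t}&\dfrac{2(3-t)}{1+(3-t)^2}&0
\end{array}
\]
Given $D_1$ with $|D_1|\le\delta\le1/2$, put $R_1=1-D_1^2P$ and $b_1=D_1P$. We have $0\le P\le1$ and $\dot P=P^2-Q_1$. So $P$ is the Riccati solution of Section 3, with $\cR=\beta=k=1$, $\varrho=0$ and $\mathbf b=0$.

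\begin{thm}\label{example}
There is $\delta\in(0,1/2]$ with the following property. For each of the choices
\[
\text{\rm(A)}\quad D_1\equiv\delta,\qquad\qquad\text{\rm(B)}\quad D_1=\delta\,\mathbf 1_{[0,1]},
\]
the data satisfy Assumptions \ref{A1} and \ref{A2}, and the following statements hold for large $N$.
\begin{itemize}
\item[(i)] Every control of the leader has exactly one Nash response, and Problem \ref{P} has a unique minimizer.
\item[(ii)] Every decentralized control of the leader, followed by its Nash response, costs the leader at least $V-C(\log N)/N$.
\item[(iii)] In case {\rm(A)}, $c/\sqrt N\le V-V_N\le C/\sqrt N$. In case {\rm(B)}, $V-V_N\ge c$.
\end{itemize}
\end{thm}

Thus no decentralized control of the leader is $o(N^{-1/2})$-optimal in case (A), and none is $o(1)$-optimal in case (B).

The proof uses the functions
\[
H(t)=(t-1)^2(7-3t)\quad\text{on }[0,2],\qquad \ell(t)=\int_t^3E_0\,ds\quad\text{on }[0,3].
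\]
They satisfy $\ell=1+\dot H$ on $[0,2]$ and $\ell=0$ on $[2,3]$. Also $H(2)=1$, $\ell(0)=-16$ and $\ell(1)=1$.

\begin{lemma}\label{exsilent}
We have $\Psi_{33}(4,0)=14$, and $\tau=1$ is an active silent time.
\end{lemma}

\begin{proof}
Solve \eqref{xzp} from $(x,z,p)(s)=(0,0,1)$ with $s\le2$, and put $y=(1-\ell)z-x$. Then $\dot y=-(1-\ell)p$. On $[s,2]$ we have $p=1$, so $y(2)=1-H(s)$. On $[2,3]$ we have $\frac d{dt}(p-Py)=P(p-Py)$, and $\int_2^3P\,dt=\log2$. Since $p$ is constant on $[3,4]$,
\[
\Psi_{33}(4,s)=p(3)=2H(s).
\]
This equals $14$ at $s=0$ and vanishes at $s=1$.

For $s=1$ we get $z(2)=-1$, $y(2)=1$ and $x(2)=-2$. On $[2,3]$ we have $\dot y=-Py$, so $y(3)=1/2$ and $z(3)=-3/2$. Hence $x(4)=-2+\frac43\cdot\frac32=0$. As $Q_0=0$, the time $1$ is silent.

Another solution of \eqref{xzp} has $z\equiv1$, $p\equiv0$ and $x=1-\ell$ on $[0,3]$. It has $x(0)=17$, $x(1)=0$ and $x(4)=-1/3$. So $X^0=(x,1,-P)^\top$ solves \eqref{limit} with $u_0=0$. The product $Y\cdot X^0$ is constant, which gives
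\[
Y_2(1)-P(1)Y_3(1)=-x_0^*(4)/3 .
\]
If $x_0^*(4)=0$, then $Y=0$ by \eqref{adjoint}. This forces $u_0^*=0$ and $X^*=X^0$, contradicting $x(4)=-1/3$. Hence $\Upsilon(1)>0$ by \eqref{Ups}.
\end{proof}

To solve the finite game, put $\gamma=1-\ell/N$ and consider on $[0,3]$ the system
\begin{equation}\label{RN}
\begin{gathered}
\dot\alpha=k_N\alpha^2-Q_1,\qquad\dot\Sigma=k_N(1-\ell)\Sigma^2-Q_1,\qquad\alpha(3)=\Sigma(3)=0,\\
P_N=\Big(1-\frac1N\Big)\alpha+\frac{1-\ell}N\,\Sigma,\qquad\frac1{k_N}=\frac{R_1}\gamma+D_1^2P_N .
\end{gathered}
\end{equation}

\begin{lemma}\label{exric}
For small $\delta$ and large $N$, system \eqref{RN} has a solution on $[0,3]$ with $0<k_N\le2$ and
\begin{equation}\label{logN}
\int_0^3\big(|k_N-1|+k_N|P_N-P|\big)dt\le C\,\frac{\log N}N .
\end{equation}
\end{lemma}

\begin{proof}
On $[2,3]$ the solution is $\alpha=\Sigma=P_N=P$, with $k_N=1$. For $t\le2$ put $H_N=1/\Sigma$. The system becomes
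\[
\frac1{\alpha(t)}=1+\int_t^2k_N,\qquad H_N(t)=1-\int_t^2k_N\dot H,\qquad P_N=\Big(1-\frac1N\Big)\alpha-\frac{\dot H}{NH_N}.
\]
As long as $k_N>0$, we have $0<\alpha\le1$ and
\begin{equation}\label{alpha}
|\alpha-P|(t)\le\Big|\frac1\alpha-\frac1P\Big|(t)\le\int_t^2|k_N-1| .
\end{equation}

On $[1,2]$ write $s=t-1$ and $\rho=s+\eta\le2$. There $H\ge s^2$, $|\dot H|\le8s$, $\ell\ge0$ and $\int_1^2\ell=2$. Continue the solution backward from $t=2$ for as long as
\begin{equation}\label{boot}
H_N\ge\tfrac12(s^2+\eta^2),\qquad|\alpha-P|\le\frac8{N\rho}.
\end{equation}
These bounds give $|\dot H|/H_N\le32/\rho$, and hence $|P_N-P/\gamma|\le C/(N\rho)$. We have $1/k_N-1/\gamma=D_1^2(P_N-P/\gamma)$ and $1/(N\rho)\le\eta$. So there is an absolute constant $C_0$ such that, for large $N$,
\[
\tfrac12\le k_N\le2,\qquad|k_N-\gamma|\le\frac{C_0\delta^2}{N\rho}.
\]
Choose $\delta$ with $32C_0\delta^2\le1$. Since $\rho$ is increasing, \eqref{alpha} gives
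\[
|\alpha-P|\le\frac2N+\frac{C_0\delta^2}{N\rho}\le\frac5{N\rho}.
\]
Furthermore,
\[
H_N=H+\frac1N\int_t^2(1+\dot H)\dot H-\int_t^2(k_N-\gamma)\dot H\ \ge\ H+\frac{1-H}N-\frac{8C_0\delta^2}N\ \ge\ \tfrac34(s^2+\eta^2).
\]
Both bounds in \eqref{boot} improve strictly, so the solution reaches $t=1$.

On $[0,1]$ we have $\dot H\le0$. Going backward, $H_N$ and $1/\alpha$ increase, $P_N$ is positive, and $0<k_N\le\gamma/R_1\le2$. The solution therefore reaches $t=0$.

Finally, $\int_0^2k_N|\dot H|/H_N\le C\log N$. On $[1,2]$ this follows from $|\dot H|/H_N\le32/\rho$. On $[0,1]$ the integral equals $\log(H_N(0)/H_N(1))$, where $H_N(0)\le C$ and $H_N(1)\ge1/(2N)$. By \eqref{RN},
\[
|k_N-1|\le\frac CN+k_N|P_N-P|,\qquad k_N|P_N-P|\le2|\alpha-P|+\frac2N+\frac{k_N|\dot H|}{NH_N}.
\]
Now \eqref{alpha} and Gronwall's inequality give \eqref{logN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
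The assumptions and statement (iii) follow from Lemma \ref{exsilent} and Theorem \ref{main}. For the rest, make the reduction of Lemma \ref{reduce}.

(i) On $[3,4]$ a follower's control affects its cost only through $R_1u_i^2$, so it is zero in equilibrium. On $[0,3]$ put $y_i=x_i-\ell m-x_0$. Then
\[
dy_i=dx_i-\ell\,dm-u_0\,dt,\qquad \cJ_i=\frac12\E\int_0^3(R_1u_i^2+Q_1y_i^2)\,dt.
\]
Adding $v$ to $u_i$ changes $dy_i$ by $\gamma v(dt+D_1dW_i)$. By convexity, the Nash property is equivalent to
\begin{equation}\label{foc}
R_1u_i+\gamma(p_i+D_1q_{ii})=0,\qquad dp_i=-Q_1y_i\,dt+\sum_jq_{ij}\,dW_j,\qquad p_i(3)=0 .
\end{equation}
Put $\chi_i=p_i-\alpha(y_i-\bar y)-\Sigma\bar y$, and denote its martingale integrands by $\chi_{ij}$. Then $q_{ii}=P_N(D_1u_i+1)+\chi_{ii}$. The first equation of \eqref{foc} becomes
\begin{equation}\label{fb}
u_i=-k_N\big(\alpha(y_i-\bar y)+\Sigma\bar y+\chi_i+D_1P_N+D_1\chi_{ii}\big).
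\end{equation}
With $n_i=b_1-k_N(\chi_i+D_1P_N+D_1\chi_{ii})$, It\^o's formula and \eqref{RN} give
\begin{equation}\label{chi}
d\chi_i=-\big(\alpha(n_i-\bar n)+\Sigma(1-\ell)\bar n-\Sigma u_0\big)dt+\sum_j\chi_{ij}\,dW_j,\qquad\chi_i(3)=0 .
\end{equation}
For fixed $N$, this is a closed linear system of BSDEs with bounded coefficients. It has a unique solution, and \eqref{fb} then determines the states and controls. Conversely, the processes so defined satisfy \eqref{foc}. The Nash response is therefore unique, and it is a continuous affine function of $u_0$. The leader's cost is then a continuous uniformly convex function of $u_0$, so it has a unique minimizer.

(ii) If $u_0$ is deterministic, so is the solution of \eqref{chi}, and $\chi_{ij}=0$. On $[3,4]$ set $p_i=P_N=0$ and $k_N=1$. The means $(x,z,p)=\E(x_0,m,\bar p)$ solve
\[
\dot x=E_0z+u_0,\qquad\dot z=-k_Np+D_1(P-k_NP_N),\qquad\dot p=-Q_1(z-x),
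\]
with $x(0)=17$, $z(0)=1$ and $p(4)=0$. The limiting system \eqref{limit} is the same boundary value problem with $k_N=1$ and $P_N=P$. By \eqref{logN}, the two transition matrices differ uniformly by $O((\log N)/N)$, and the forcing terms differ by the same amount in $L^1$. Since $\Psi_{33}(4,0)\neq0$, the two values of $x(4)$ differ by at most $C(1+\|u_0\|)(\log N)/N$.

If $\|u_0\|^2\ge2V$, then $\cJ_0\ge V$. Otherwise Jensen's inequality gives
\[
\cJ_0\ge\tfrac12\|u_0\|^2+\tfrac12x(4)^2\ge V-C(\log N)/N.\qedhere
\]
\end{proof}

\section{Conclusion}

For the class \eqref{state}--\eqref{cost} under Assumptions \ref{A1} and \ref{A2}, the rate $N^{-1/2}$ of \cite{SS} extends to the leader's centralized value when $D_1\ne0$ a.e., and it is then optimal. If $D_1$ is bounded away from zero, the rate improves to $1/N$ exactly when no silent time is active. If $D_1$ may vanish on an interval, the centralized values need not converge to the mean field value, even with unique equilibria.

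Two questions are not treated here. One is the extension of the upper bounds to state-dependent diffusion and controlled common noise. The other is whether vector states, for which the sign argument of Lemma \ref{silent}(c) is unavailable, allow such examples with constant coefficients.

\begin{thebibliography}{99}
\bibitem{BHWY} A. Bensoussan, Z. Huang, S. Wang and S. C. P. Yam, On convergence rates of general $N$-player Stackelberg games to their mean field limits, arXiv:2510.02380, 2025.
\bibitem{BCR} P. Bergault, P. Cardaliaguet and C. Rainer, Mean field games in a Stackelberg problem with an informed major player, arXiv:2311.05229, 2023.
\bibitem{CS} D. Cass and K. Shell, Do sunspots matter?, \emph{J. Polit. Econ.}, 91 (1983), 193--227.
\bibitem{CSW} W. Cong, J. Shi and B. Wang, Linear-quadratic Stackelberg mean field games and teams with arbitrary population sizes, arXiv:2412.16203, 2024.
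\bibitem{Djete} M. F. Djete, Stackelberg mean field games: convergence and existence results to the problem of Principal with multiple Agents in competition, arXiv:2309.00640, 2023.
\bibitem{GHZ} X. Guo, A. Hu and J. Zhang, Optimization frameworks and sensitivity analysis of Stackelberg mean-field games, arXiv:2210.04110, 2022.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.}, 6 (2006), 221--251.
\bibitem{HZ} M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, \emph{IEEE Trans. Automat. Control}, 65 (2020), 1397--1412.
\bibitem{Lacker} D. Lacker, A general characterization of the mean field limit for stochastic differential games, \emph{Probab. Theory Related Fields}, 165 (2016), 581--648.
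\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.}, 2 (2007), 229--260.
\bibitem{LP} D. K. Levine and W. Pesendorfer, When are agents negligible?, \emph{Amer. Econ. Rev.}, 85 (1995), 1160--1170.
\bibitem{LNW} M. Li, T. Nie and Z. Wu, Linear-quadratic large-population problem with partial information: Hamiltonian approach and Riccati approach, arXiv:2203.10481, 2022.
\bibitem{MB} J. Moon and T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games, \emph{Automatica}, 97 (2018), 200--213.
\bibitem{NZ} M. Nutz and Y. Zhang, Mean field contest with singularity, \emph{Math. Oper. Res.}, 48 (2023).
\bibitem{SBB} S. Sanjari, S. Bose and T. Ba\c{s}ar, Incentive designs for Stackelberg games with a large number of followers and their mean-field limits, arXiv:2207.10611, 2022.
\bibitem{SS} Y. Si and J. Shi, Linear-quadratic mean field Stackelberg stochastic differential game with partial information and common noise, arXiv:2405.03102, 2024.
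\bibitem{WZZ} B.-C. Wang, H. Zhang and J.-F. Zhang, Leader-follower mean field LQG games with multiplicative noise, arXiv:2512.03535, 2025.
\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game, \emph{SIAM J. Control Optim.}, 41 (2002), 1015--1041.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.
\end{thebibliography}

\end{document}
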